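\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\wbar}{\bar w}
\newcommand{\Del}{\Delta_0}
\newcommand{\Lb}{\bar\ell}
\newcommand{\rb}{\bar r}
\newcommand{\hb}{\bar h}
\newcommand{\Cd}{C^{\mathrm{direct}}}
\newcommand{\Rm}{\mathsf R}
\newcommand{\Wm}{\mathsf W}

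\title{Mistakes Worth Keeping?\\[0.25em]
\large The Limits of Accountability under Open Review with Bounded Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An organization that never observes the truth needs its reviewers both to reach a good decision and to establish whether the analyst who began the work deserves a bonus. This paper determines how well both can be done when each reviewer sees the current recommendation and the organization can commit to any disclosure of earlier ones. The state is binary with a uniform prior, and reviewers are Bayesian. Their signals are symmetric and bounded, with positive density at the bound. The first report can be overturned by a single signal, and the wage cap exceeds the bonus that a direct audit would need. With $T$ reviewers, the smallest probability of a wrong decision and the smallest wage bill in excess of a direct audit both vanish exponentially in $\sqrt T$. The main result gives the exact set of pairs of exponents that can be achieved together. Its frontier is an elliptical arc joined to a line segment. Each point of the frontier requires a unique limiting schedule of repair, and that schedule spreads the correction of mistakes over the whole review.
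\end{abstract}

\section{Introduction}\label{sec:introduction}

A loan file, a draft opinion, or a diagnosis usually reaches its next reviewer with a recommendation attached. The organization may control what else the reviewer learns about the history of the case, but she has to see the work she is asked to review. Often the truth is never verified. The sequence of recommendations is then the only basis for the final decision, and also for paying the analyst who wrote the first report.

\citet{Ye2026a} models this situation and solves one architecture, the memory-1 chain, in which a reviewer sees her predecessor's recommendation and nothing more. In that chain the error of the final decision stays bounded away from zero. A bonus for agreement between the first and last recommendations, when feasible, remains strictly more expensive than a direct audit in the limit. Ye argues that correcting mistakes and attributing credit pull against each other, and points to the comparison of architectures as the next question.

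This paper asks what the best architecture and the best contract can achieve together. Review is called \emph{open} if every reviewer sees the current recommendation. Subject to that, the organization may send each reviewer any message based on earlier recommendations. It may pay the analyst any capped, nonnegative function of the whole record. The primitives are Ye's: a binary state with a uniform prior, Bayesian reviewers, and symmetric signals whose log-likelihood ratios are bounded and have positive density $\hb$ at the bound. The strongest signal produces a posterior of $\rb$. The first report is less accurate than $\rb$, and the wage cap $\wbar$ exceeds the bonus needed under direct audit.

The main result, Theorem~\ref{thm:frontier}, identifies all pairs of rates at which the decision error and the excess wage bill can vanish as the number $T$ of reviewers grows. Let $\Cd$ be the wage bill under direct audit and let $\Lambda=(2\rb-1)^2\sqrt{\hb}/\rb$. The two ends of the frontier are
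\begin{align*}
 \text{smallest decision error}&=\exp\bigl\{-(\Lambda+o(1))\sqrt T\bigr\},\\
 \text{smallest wage bill}-\Cd&=\exp\Bigl\{-\Bigl(\Lambda\sqrt{2\wbar/\Cd-1}+o(1)\Bigr)\sqrt T\Bigr\}.
\end{align*}
Both losses of the memory-1 chain can therefore be removed in the limit. The two best rates cannot be had together, and the theorem gives the exact trade-off between them. Blind review would make both losses exponentially small in $T$, so showing reviewers a single recommendation replaces $T$ by $\sqrt T$.

Behind these formulas is an exhaustible resource. A reviewer responds to her own evidence only if she thinks the inherited recommendation is sufficiently likely to be wrong. To have sound recommendations examined, the organization must mix them with mistaken ones. Examination then repairs some of those mistakes, and openness prevents their total probability from ever rising again.

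Theorem~\ref{thm:path} shows that this resource has to be spent slowly. In \emph{every} sequence of architectures that attains the best decision exponent, the recommendation at a fraction $\tau\in(0,1)$ of the horizon is wrong with limiting probability $(1-\rb)\sqrt{1-\tau}$. In the architectures constructed below, the organization can identify almost all of these mistakes early on, and it deliberately leaves them in place.

Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:example} gives an informal example. Section~\ref{sec:model} sets out the model and Section~\ref{sec:main} states the results. Section~\ref{sec:archive} bounds the evidence that open review can produce, and Section~\ref{sec:optimal} constructs architectures that meet the bound. Sections~\ref{sec:numerical} to~\ref{sec:conclusion} contain a numerical example, a discussion, and the conclusion. Proofs are in the appendices.

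\section{Related literature}\label{sec:literature}

The closest work is \citet{Ye2026a}. The contracting environment, the split of a record into correct-report and mistaken-report branches, the copying frontier $\rb$, and the washout argument used in Lemma~\ref{lem:warmup} are taken from that paper. Its later version, \citet{Ye2026b}, studies a single reviewer and costly records, and contains the wage identity \eqref{eq:rent} in that setting. Neither version optimizes over what a chain of reviewers is shown. \citet{GeorgiadisSzentes2020} and \citet{LiYang2020} design monitoring together with pay. \citet{FrickIijimaIshii2023} evaluate contracts by their rate of convergence to the first best as monitoring data accumulate. I use the same kind of criterion, but here the data exist only if reviewers choose to act on their signals.

The review process is sequential social learning in the tradition of \citet{Banerjee1992}, \citet{BHW1992}, and \citet{SmithSorensen2000}. \citet{CelenKariv2004} show that reversals become rare without ending when each agent sees one predecessor. The fact that accuracy cannot fall along a chain is the improvement principle \citep{BanerjeeFudenberg2004,ADLO2011}. Familiar ways of learning from bounded signals let some agents act without seeing their predecessors, or without regard to them \citep{Sgroi2002,ADLO2011,PeresEtAl2020}. \citet{Sugano2026} obtains asymptotic learning on a deterministic network, in which the agents who supply the samples do not see one another. Openness excludes these constructions. Work on finite memory \citep{HellmanCover1970,TayTsitsiklisWin2008,DOT2013} allows designed decision rules but has no central archive. The value of switching only on extreme signals is already central in \citet{HellmanCover1970}.

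Pooling histories to induce exploration is an idea of \citet{KremerMansourPerry2014} and \citet{CheHorner2018}, and part (i) of Lemma~\ref{lem:stock} is a Bayes-plausibility bound as in \citet{KamenicaGentzkow2011}. \citet{BaharEtAl2016} let agents in such a model see some of each other's choices. More recently, \citet{KohLi2026} study adaptive disclosure of outcome signals, and \citet{BrandlHuangJain2026} ask whether disclosure and transfers can restore efficient observational learning.

Square-root laws also arise in covert communication and covert hypothesis testing \citep{BashEtAl2013,WangWornellZheng2016,ChangBloch2023}. As here, a rare probe yields first-order information at second-order cost. In those problems the budget is imposed from outside. Here it comes from reviewers' optimization, and the remaining budget also limits how many cases can be probed. The last stage of the construction retests inconclusive cases, as in the almost-fixed-length tests of \citet{LalithaJavidi2016}. To my knowledge, the frontier, its two endpoints, and the repair schedule are new.

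\section{A simple example: scrutiny, repair, and the stock of mistakes}\label{sec:example}

This section is informal and is not used in the proofs. It helps to read probabilities as shares of a large caseload.

Suppose $\rb=3/4$, so a reviewer may overturn a recommendation only if she thinks it is wrong with probability above $1/4$. Suppose also that $5\%$ of current recommendations are wrong and that the organization has a good idea which ones. If it says what it knows, those cases are corrected and all later reviewers copy. Any error that the organization has overlooked then stays hidden.

The organization can instead give the same label to the mistaken $5\%$ and to slightly less than $15\%$ of cases that appear sound. A reviewer who sees this label reverses the recommendation on a very strong signal. If she reverses a wrong recommendation with small probability $v$, she reverses a right one with probability close to $v/3$. There are about three times as many right ones, so the two flows nearly cancel. The net repair is of order $v^2$. Yet the record gains evidence of order $v$ about each labeled case, because right recommendations last longer than wrong ones.

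A fixed stock of mistakes can thus support $T$ reviews at an intensity $v$ of order $1/\sqrt T$. These reviews produce evidence of order $\sqrt T$. What remains is to decide how quickly to use the stock and which cases to use it on.

\section{Model and contractible records}\label{sec:model}

\subsection{State, effort, and signals}

The state $\theta\in\{-1,+1\}$ is uniform. A risk-neutral analyst privately chooses effort $e\in\{H,L\}$, and high effort costs an additional $\kappa>0$. Her report $a_0\in\{-1,+1\}$ satisfies
\[
 \PP(a_0=\theta\mid\theta,e)=\alpha_e,\qquad \tfrac12<\alpha_L<\alpha_H<1,\qquad \Del:=\alpha_H-\alpha_L.
\]
Reviewers $t=1,\dots,T$ then choose recommendations $a_t\in\{-1,+1\}$ in turn. Each maximizes the probability that her own recommendation equals $\theta$. Reviewer $t$ has a private signal with log-likelihood ratio $\ell_t$ in favor of state $+1$.

\begin{assumption}[Symmetric bounded signals]\label{ass:signals}
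Given $\theta$, the signals are independent of one another and of the analyst's effort and report. In both states $\theta\ell_t$ has density $h$. For some $\Lb\in(0,\infty)$, $h$ is continuous and strictly positive on $[-\Lb,\Lb]$ and vanishes elsewhere.
\end{assumption}

Since $\ell_t$ is a log-likelihood ratio, $h(-z)=e^{-z}h(z)$. Write
\[
 \hb:=h(\Lb),\qquad \rb:=\frac{e^{\Lb}}{1+e^{\Lb}},\qquad q:=1-\rb .
\]

\subsection{Open review}

Let $\xi$ be a sequence of independent uniform lotteries, independent of the state, effort, the report, and the signals. The \emph{archive} at date $t$ is $G_t:=(\xi,a_0,\dots,a_t)$. It contains neither the state nor the private signals.

\begin{definition}[Open architecture]\label{def:open}
An open architecture is a publicly known sequence of measurable message rules $\mu_1,\dots,\mu_T$. Reviewer $t$ observes $a_{t-1}$, the message $\mu_t(G_{t-1})$, and $\ell_t$.
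\end{definition}

The definition covers the memory-1 chain, full observation of the history, and every deterministic or independently drawn network in which each reviewer sees her predecessor. It also covers tallies, ratings, and adaptive randomized disclosure.

Reviewers expect high effort. From now on $\PP$ and $\EE$ refer to the high-effort law. Let
\[
 p_t:=\PP\bigl(a_{t-1}\ne\theta\mid a_{t-1},\mu_t(G_{t-1})\bigr),\qquad s_t:=\log\frac{1-p_t}{p_t}.
\]
Reviewer $t$ reverses the recommendation when $-a_{t-1}\ell_t>s_t$. Ties have probability zero, so an architecture determines play almost surely. Given $(\theta,G_{t-1})$, she reverses a wrong recommendation with probability $v_t:=v(s_t)$ and a right one with probability $u_t:=u(s_t)$, where
\begin{equation}\label{eq:uv}
 v(s):=\int_s^\infty h(z)\,dz,\qquad
 u(s):=\int_{-\infty}^{-s}h(z)\,dz=\int_s^\infty e^{-z}h(z)\,dz .
\end{equation}
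I call $v_t$ the \emph{scrutiny} applied at date $t$. It is positive exactly when $p_t>q$. The error at date $t$ is
\[
 \varepsilon_t:=\PP(a_t\ne\theta),
\]
and $\varepsilon_T$ is the \emph{decision error}.

\subsection{Wages and implementation}

The principal commits to an architecture and to a wage $w(G_T)\in[0,\wbar]$. Let $C:=\{a_0=\theta\}$ and $M:=\{a_0\ne\theta\}$. A secret deviation changes the probabilities of these two branches and leaves the law of the archive within each branch unchanged. The wage therefore implements high effort if and only if
\begin{equation}\label{eq:IC}
 \Del\bigl(\EE[w\mid C]-\EE[w\mid M]\bigr)\ge\kappa .
\end{equation}
A principal who saw $\theta$ would pay $\kappa/\Del$ on $C$, at expected cost $\Cd:=\alpha_H\kappa/\Del$. Any wage satisfying \eqref{eq:IC} has
\begin{equation}\label{eq:rent}
 \EE[w]=\alpha_H\bigl(\EE[w\mid C]-\EE[w\mid M]\bigr)+\EE[w\mid M]\ \ge\ \Cd+\EE[w\mid M],
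\end{equation}
with equality when \eqref{eq:IC} binds. The \emph{excess cost} of an architecture is
\[
 \Gamma_T:=\inf\bigl\{\EE[w]:0\le w\le\wbar\text{ and \eqref{eq:IC} holds}\bigr\}-\Cd,
\]
with $\Gamma_T=\infty$ if no such wage exists.

\begin{assumption}[Contestable report and slack cap]\label{ass:slack}
$\alpha_H<\rb$ and $\wbar>\kappa/\Del$.
\end{assumption}

Both inequalities are necessary for implementation. If $\alpha_H\ge\rb$, then by induction every reviewer copies $a_0$, and the archive has the same law on both branches. If $\wbar\le\kappa/\Del$, then \eqref{eq:IC} requires at least a perfect separation of the branches, which finitely many bounded signals cannot give. Assumptions~\ref{ass:signals} and~\ref{ass:slack} are maintained from here on.

\section{The limits of open review}\label{sec:main}

The results depend on the primitives through
\begin{equation}\label{eq:constants}
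 I:=\frac{(2\rb-1)^2}{\rb},\qquad \Lambda:=I\sqrt{\hb},\qquad \pi:=\frac{\Cd}{\wbar}\in(0,\alpha_H).
\end{equation}
The number $\pi$ is the share of cases in which a direct auditor would pay a bonus if she always paid the cap.

\subsection{The frontier between accuracy and accountability}

\begin{definition}[Attainable exponents]\label{def:attain}
A sequence of open architectures, one for each horizon $T$, \emph{attains} $(x,y)\in[0,\infty)^2$ if
\[
 \liminf_{T\to\infty}\frac{-\log\varepsilon_T}{\sqrt T}\ge x
 \qquad\text{and}\qquad
 \liminf_{T\to\infty}\frac{-\log\Gamma_T}{\sqrt T}\ge y .
\]
\end{definition}

\begin{theorem}[The frontier]\label{thm:frontier}
Under Assumptions~\ref{ass:signals} and~\ref{ass:slack}, a pair $(x,y)\in[0,\infty)^2$ is attained by some sequence of open architectures if and only if $x\le\Lambda$ and $y\le Y(x)$, where
\begin{equation}\label{eq:Y}
 Y(x):=
 \begin{cases}
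 \sqrt{\bigl(\tfrac2\pi-1\bigr)\bigl(\Lambda^2-x^2\bigr)}, & 0\le x\le(1-\pi)\Lambda,\\[0.6em]
 \dfrac{\Lambda-(1-\pi)x}{\pi}, & (1-\pi)\Lambda\le x\le\Lambda .
 \end{cases}
\end{equation}
\end{theorem}

The two objectives call for different distributions of evidence. A reliable decision needs strong evidence in almost every case. A cheap contract needs it only in the share $\pi$ of cases in which the bonus is paid. Directing scrutiny toward those cases lowers the wage bill and leaves less for the others.

For a record $G$, let $D(G)$ be the total-variation distance between its laws under high and low effort. This is the measure of incentive power in \citet{Ye2026a}, and a direct audit has $D=\Del$.

\begin{corollary}[The two optimal rates]\label{cor:rates}
Under Assumptions~\ref{ass:signals} and~\ref{ass:slack}, with infima taken over open architectures of horizon $T$,
\begin{align}
 \inf\varepsilon_T&=\exp\bigl\{-(\Lambda+o(1))\sqrt T\bigr\},\label{eq:best-error}\\
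 \inf\Gamma_T&=\exp\bigl\{-\bigl(\Lambda\sqrt{2/\pi-1}+o(1)\bigr)\sqrt T\bigr\}.\label{eq:best-cost}
\end{align}
The quantities $\inf[\Del-D(G_T)]$ and $\inf[\Del-D(a_0,a_T)]$ also have the form \eqref{eq:best-error}.
\end{corollary}

A higher wage cap improves the cost exponent because it lets the principal certify fewer cases more thoroughly. The decision exponent depends on the signal distribution only through its bound and its density at the bound. Within the contestable range it does not depend on the analyst's accuracy.

\subsection{The schedule of repair}

For $\beta\in[0,1]$ and $m\ge0$, define
\begin{equation}\label{eq:Psi}
 \Psi_\beta(m):=m^2-(1-\beta^2)(m-\pi)_+^2,\qquad
 \Phi_\beta(m):=\tfrac12\Psi_\beta'(m)=\min\{m,\pi\}+\beta^2(m-\pi)_+ .
\end{equation}
The function $\Psi_\beta$ is convex and strictly increasing, with $\Psi_\beta(0)=0$. For $\tau\in[0,1]$, let $n_\beta(\tau)$ solve
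\begin{equation}\label{eq:nbeta}
 \Psi_\beta\bigl(n_\beta(\tau)\bigr)=(1-\tau)\Psi_\beta(1).
\end{equation}
Then $n_1(\tau)=\sqrt{1-\tau}$, and convexity gives $n_\beta(\tau)\ge1-\tau$ for every $\beta$.

\begin{theorem}[Efficient review repairs slowly]\label{thm:path}
Let Assumptions~\ref{ass:signals} and~\ref{ass:slack} hold, and let a sequence of open architectures attain $(x,y)$.
\begin{enumerate}[label=(\roman*)]
\item If $y=Y(x)$, then for every $\tau\in(0,1)$,
\[
 \varepsilon_{\lfloor\tau T\rfloor}\to(1-\rb)\,n_\beta(\tau),
 \qquad\text{where}\quad
 \beta=\min\Bigl\{1,\frac{(2-\pi)x}{(1-\pi)y}\Bigr\}.
\]
\item If $\varepsilon_{\lfloor\tau T\rfloor}\to0$ for every $\tau\in(0,1)$, then $x=y=0$.
\end{enumerate}
\end{theorem}

Part (i) is a necessary condition, so slow repair is not a feature of one particular construction. Part (ii) says that an organization whose interim recommendations become accurate early gives up both exponents.

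\section{Information content of the archive}\label{sec:archive}

Define the \emph{stock of mistakes} by $m_t:=\varepsilon_t/q$, and let
\begin{equation}\label{eq:psi}
 \psi(s):=v(s)-e^su(s)=\int(1-e^{s-z})_+\,h(z)\,dz .
\end{equation}
The functions $u$, $v$, and $\psi$ are nonincreasing, positive for $s<\Lb$, and zero for $s\ge\Lb$. They satisfy $e^{-\Lb}v\le u\le v$. As $s\uparrow\Lb$, continuity of $h$ gives $v(s)\sim\hb(\Lb-s)$ and $\psi(s)\sim\hb(\Lb-s)^2/2$. Hence
\begin{equation}\label{eq:edge}
 u(s)\sim e^{-\Lb}v(s),\qquad \psi(s)\sim\frac{v(s)^2}{2\hb}.
\end{equation}

\begin{lemma}[The stock of mistakes]\label{lem:stock}
In every open architecture:
\begin{enumerate}[label=(\roman*)]
\item $\PP(v_t>0)\le m_{t-1}$;
\item $m_{t-1}-m_t=\EE[p_t\psi(s_t)]/q\ge\EE[\psi(s_t)]$;
\item $m_t\le1+o(1)$ as $t\to\infty$, uniformly over architectures.
\end{enumerate}
\end{lemma}

The stock limits the share of cases under scrutiny, and scrutiny depletes the stock. Part (iii) says that any stock above one is lost quickly, whatever the organization does.

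Let $L_t$ be the log posterior odds that $G_t$ assigns to the true state against the false one. Let $K_t$ count the dates up to $t$ at which a right recommendation was reversed.

\begin{lemma}[Evidence is proportional to scrutiny]\label{lem:evidence}
Uniformly over open architectures and dates $0\le j\le k\le T$,
\[
 \EE\Bigl|L_k-L_j-I\sum_{t=j+1}^kv_t\Bigr|=o(\sqrt T),
 \qquad
 \EE\Bigl|K_k-K_j-q\sum_{t=j+1}^kv_t\Bigr|=o(\sqrt T).
\]
\end{lemma}

Because the approximation holds in absolute mean, it also holds on any set of cases selected after review has ended. This matters because the cases that earn a bonus are selected in that way.

\begin{proposition}[Evidence bound]\label{prop:bound}
Fix $\beta\in[0,1]$. Let $Z$ be any random variable with values in $[0,1]$ and mean $\pi$, and put $\phi:=Z+\beta(1-Z)$. Uniformly over $Z$, open architectures, and $0\le j\le k\le T$,
\begin{equation}\label{eq:bound}
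 \EE\bigl[\phi\,(L_k-L_j)\bigr]\le\Lambda\sqrt{(k-j)\bigl[\Psi_\beta(m_j)-\Psi_\beta(m_k)\bigr]}+o(\sqrt T).
\end{equation}
\end{proposition}

The weight $\phi$ counts evidence on a share $\pi$ of cases fully and discounts the rest by $\beta$. The next lemma shows how much weighted evidence the two objectives require.

\begin{lemma}[Required evidence]\label{lem:required}
If a sequence of open architectures attains $(x,y)$, then for all large $T$ there is a random variable $Z\in[0,1]$ with mean $\pi$ such that, for every $\beta\in[0,1]$,
\[
 \EE\bigl[(Z+\beta(1-Z))L_T\bigr]\ge\bigl[\pi\max\{x,y\}+\beta(1-\pi)x\bigr]\sqrt T-o(\sqrt T).
\]
\end{lemma}

Each $\beta$ thus gives a linear restriction on $(x,y)$. The curve \eqref{eq:Y} is the envelope of these restrictions.

\section{Optimal review}\label{sec:optimal}

The construction starts with a short memory-1 chain, which tells the organization where the mistakes are.

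\begin{lemma}[A provisional verdict]\label{lem:warmup}
Suppose no messages are sent. Then $\PP(a_t\ne\theta\mid C)$ and $\PP(a_t\ne\theta\mid M)$ both tend to $q$, and $v_t\to0$. The most likely state given $(a_0,\dots,a_t)$ equals $\theta$ with probability tending to one.
\end{lemma}

Cases are then divided into two groups. Group 1 is a random sample of the cases in which the provisional verdict supports the analyst, and only these are eligible for a bonus. Group 2 contains all others. At date $\tau T$, a pool of size $z_i(\tau)$ receives scrutiny $\nu_i(\tau)/\sqrt T$. Its apparently sound cases come from group $i$, and it contains just enough mistakes to induce that scrutiny.

\begin{definition}[Plan]\label{def:plan}
A plan consists of group sizes $\pi_1\in(\pi,\alpha_H)$ and $\pi_2=1-\pi_1$, a duration $\bar\tau\in(0,1)$, an initial stock $n(0)\in(0,1)$, and continuous, strictly positive functions $z_1,z_2,\nu_1,\nu_2$ on $[0,\bar\tau]$. These must satisfy, for all $\tau\in[0,\bar\tau]$,
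\begin{equation}\label{eq:plan}
 z_i(\tau)<\pi_i,\qquad
 z_1(\tau)+z_2(\tau)<n(\tau):=n(0)-\frac1{2\hb}\int_0^\tau\bigl(z_1\nu_1^2+z_2\nu_2^2\bigr).
\end{equation}
The \emph{yields} of the plan are $\lambda_i:=(I/\pi_i)\int_0^{\bar\tau}z_i\nu_i$.
\end{definition}

\begin{proposition}[Plans can be carried out]\label{prop:plan}
For every plan, some sequence of open architectures attains $(x,y)$ whenever $0<x<\min\{\lambda_1,\lambda_2\}$ and $0<y<\lambda_1$.
\end{proposition}

The contract has a single bonus. It is paid when a case belongs to group 1 and the archive's log odds in favor of the analyst's report, at date $\lfloor\bar\tau T\rfloor$, are at least $y\sqrt T$.

The arc in Theorem~\ref{thm:frontier} comes from plans that approximate $n=n_\beta$ and
\begin{equation}\label{eq:optimal-plan}
 z_1=\min\{n,\pi\},\qquad z_2=(n-\pi)_+,\qquad
 \nu_1=\frac{\sqrt{\hb\,\Psi_\beta(1)}}{\Phi_\beta(n)},\qquad \nu_2=\beta\nu_1 .
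\end{equation}
Eligible cases have first claim on the remaining mistakes, and other cases receive a fraction $\beta$ of their scrutiny. At $\beta=0$, the mistakes in group 2 serve only to keep reviewers examining group 1.

\section{Numerical example}\label{sec:numerical}

Take the specification of \citet{Ye2026a}, in which $h(z)$ is proportional to $\min\{1,e^z\}$ on $[-1.2,1.2]$, and
\[
 \alpha_H=0.65,\qquad\alpha_L=0.55,\qquad\kappa=0.005,\qquad\wbar=0.20 .
\]
Then $\rb\approx0.7685$, $\hb\approx0.5266$, $\Cd=0.0325$, $\pi=0.1625$, and $\Lambda\approx0.272$. In the memory-1 chain the decision error tends to about $0.231$. The limiting cost of the agreement bonus exceeds $\Cd$ by about $0.022$, or two thirds of the direct-audit bill.

Table~\ref{tab:frontier} lists four points of the frontier. Moving from the first row to the second lowers the decision exponent by about $16\%$ and raises the cost exponent by about $84\%$. The entries are limits and need not approximate short chains.

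\begin{table}[ht]
\centering
\caption{Selected points of the frontier}\label{tab:frontier}
\begin{tabular}{@{}lcccc@{}}
\toprule
 & $\beta$ & $x$ & $Y(x)$ & Limiting error at date $T/2$\\
\midrule
Best decision exponent & $1$ & $0.272$ & $0.272$ & $0.164$\\
Junction of segment and arc & $1$ & $0.228$ & $0.500$ & $0.164$\\
Interior of the arc & $1/2$ & $0.166$ & $0.727$ & $0.147$\\
Best cost exponent & $0$ & $0$ & $0.916$ & $0.125$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

\subsection{Blind review and observation networks}

If the current recommendation could be hidden, the first $T-1$ reviewers could be shown nothing and would report the signs of their signals. The last reviewer could be shown all of these reports. By Hoeffding's inequality her error would be exponentially small in $T$. By \eqref{eq:rent}, so would the excess cost of a bonus for agreeing with her. To reach a given small loss, open review therefore needs on the order of the square of the number of reviewers that suffices under blind review.

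Formula \eqref{eq:best-error} also applies to social learning without any contract. Let $a_0$ be the sign of a first agent's signal, whose accuracy lies in $(1/2,\rb)$. Under Assumption~\ref{ass:signals}, no observation network in which each agent sees her predecessor has error below $\exp\{-(\Lambda+o(1))\sqrt T\}$ at date $T$. A mediator who knows the horizon can attain this rate.

\subsection{Scope}

The results use a binary state, a uniform prior, symmetric signals, and a positive density at the signal bound. The last condition produces the quadratic term in \eqref{eq:edge}, and other tails are not covered. The organization records only recommendations and commits to its message rules. Reviewers know their dates, obtain their signals for free, and receive no transfers. The optimal architectures depend on the horizon and use randomized messages, and I do not claim that an observation network can match them. As in \citet{Ye2026a}, implementation means that high effort is an equilibrium, which need not be unique.

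\section{Conclusion}\label{sec:conclusion}

Under the maintained assumptions, open review can approach both a correct decision and the wage bill of a direct audit without ever observing the state. Its speed is limited by the stock of uncorrected mistakes, which makes scrutiny possible and is used up by it. Solving for the best use of that stock gives the exact frontier between the two objectives. It also determines how fast an efficient organization repairs its recommendations.

\appendix

\section{Proofs for Section~\ref{sec:archive}}\label{app:archive}

Throughout, $c$ denotes a finite constant that depends only on the primitives and may change from line to line.

\begin{proof}[Proof of Lemma~\ref{lem:stock}]
We have $\EE[p_t]=\varepsilon_{t-1}$, and $v_t>0$ only if $p_t>q$. Markov's inequality gives (i). Next,
\[
 \varepsilon_{t-1}-\varepsilon_t=\EE[p_tv_t-(1-p_t)u_t]=\EE[p_t\psi(s_t)],
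\]
and $p_t>q$ whenever $\psi(s_t)>0$. This gives (ii).

For (iii), write $p_t\psi(s_t)=g(p_t)$, where $g(p):=\int[p-(1-p)e^{-z}]_+h(z)\,dz$. The function $g$ is convex, nondecreasing, and positive for $p>q$. By Jensen's inequality, $\varepsilon_{t-1}-\varepsilon_t\ge g(\varepsilon_{t-1})$. Suppose $\varepsilon_t\ge q+\delta$ with $\delta>0$. Then every earlier error is at least as large, so $t\,g(q+\delta)\le\varepsilon_0\le1$. This bound on $t$ does not depend on the architecture.
\end{proof}

By \eqref{eq:edge} and the monotonicity of $\psi$, we have $v(s)^2\le c\,\psi(s)$ for all $s$. Lemma~\ref{lem:stock}(ii) and the Cauchy--Schwarz inequality then give
\begin{equation}\label{eq:budget}
 \sum_{t=1}^T\EE[v_t^2]\le c,\qquad \sum_{t=1}^T\EE[v_t]\le c\sqrt T .
\end{equation}
Also $L_t-L_{t-1}$ is the log of the ratio of the probabilities, in the two states, of an event determined by $\ell_t$. Hence
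\begin{equation}\label{eq:increments}
 |L_t-L_{t-1}|\le\Lb,\qquad |L_t|\le c(1+t).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:evidence}]
Let $X_t:=\1\{a_t\ne\theta\}$ and $\mathcal F_t:=\sigma(\theta,G_t)$. The threshold $s_t$ is a function of $G_{t-1}$. If $X_{t-1}=1$, a reversal has probability $v_t$ in the true state and $u_t$ in the false state. If $X_{t-1}=0$, these are interchanged. The conditional mean of $L_t-L_{t-1}$ is the corresponding Kullback--Leibler divergence between two Bernoulli laws. By \eqref{eq:edge}, the mean increments given $\mathcal F_{t-1}$ are as follows, up to $o(v_t)$ as $v_t\to0$:
\[
\begin{array}{c|ccc}
 & L & X & K\\ \hline
 X_{t-1}=1 & (\Lb-1+e^{-\Lb})\,v_t & -v_t & 0\\
 X_{t-1}=0 & (1-e^{-\Lb}-\Lb e^{-\Lb})\,v_t & e^{-\Lb}v_t & e^{-\Lb}v_t
\end{array}
\]
Put $b:=\Lb-2(2\rb-1)$ and use $e^{-\Lb}=q/\rb$. In both rows, $L+bX$ has mean increment $Iv_t+o(v_t)$, and $K-qX$ has mean increment $qv_t+o(v_t)$.

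Each remainder is a bounded function of $(s_t,X_{t-1})$ that does not depend on the architecture and vanishes when $v_t=0$. For every $\delta>0$, its absolute value is therefore at most $\delta v_t+c_\delta v_t^2$ for some constant $c_\delta$. By \eqref{eq:budget}, the sum of the absolute remainders has expectation $o(\sqrt T)$, uniformly.

It remains to bound the martingale parts of the two processes. Their increments are bounded, and a reversal has conditional probability at most $v_t$. Without a reversal, $X$ and $K$ do not move, and
\[
 |L_t-L_{t-1}|=\log\frac{1-u_t}{1-v_t}\le\min\Bigl\{\Lb,\frac{v_t}{1-v_t}\Bigr\}\le c\,v_t .
\]
The conditional second moments of the increments are thus at most $c\,v_t$. By \eqref{eq:budget}, each martingale part has variance at most $c\sqrt T$ over any interval, and hence absolute mean $O(T^{1/4})$. Finally, the terms $bX$ and $qX$ are bounded.
\end{proof}

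\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Since $0\le\phi\le1$, Lemma~\ref{lem:evidence} allows us to replace $L_k-L_j$ by $I\sum_{t=j+1}^kv_t$. Fix $\delta>0$. By \eqref{eq:edge}, there is $\eta>0$ such that $v^2\le2\hb(1+\delta)\psi$ whenever $v\le\eta$. By \eqref{eq:budget}, $\sum_t\EE[v_t\1\{v_t>\eta\}]\le c/\eta$.

Convexity gives $\phi^2\le\beta^2+(1-\beta^2)Z$. With Lemma~\ref{lem:stock}(i), this implies
\[
 \EE[\phi^2\1\{v_t>0\}]\le\beta^2m_{t-1}+(1-\beta^2)\min\{m_{t-1},\pi\}=\Phi_\beta(m_{t-1}).
\]
Let $d_t:=m_{t-1}-m_t\ge0$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:stock}(ii) give
\[
 \EE[\phi\,v_t\1\{v_t\le\eta\}]\le\sqrt{\hb(1+\delta)}\,\sqrt{2\Phi_\beta(m_{t-1})\,d_t}.
\]
Since $\Phi_\beta$ is $1$-Lipschitz, $2\Phi_\beta(m_{t-1})d_t\le\Psi_\beta(m_{t-1})-\Psi_\beta(m_t)+d_t^2$. Therefore
\begin{align*}
 \sum_{t=j+1}^k\sqrt{2\Phi_\beta(m_{t-1})\,d_t}
 &\le\sum_{t=j+1}^k\Bigl(\sqrt{\Psi_\beta(m_{t-1})-\Psi_\beta(m_t)}+d_t\Bigr)\\
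 &\le\sqrt{(k-j)[\Psi_\beta(m_j)-\Psi_\beta(m_k)]}+m_0 .
\end{align*}
The stock is bounded by $m_0=(1-\alpha_H)/q$ and $\delta$ is arbitrary, so \eqref{eq:bound} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:required}]
Conditioning on $G_t$ shows that, for every nonnegative measurable $f$,
\begin{equation}\label{eq:change}
 \EE\bigl[f(G_t,\theta)\,e^{-L_t}\bigr]=\EE\bigl[f(G_t,-\theta)\bigr].
\end{equation}
Taking $f=1$ gives $\PP(L_t\le-\lambda)\le e^{-\lambda}$, and so $\EE[(-L_T)_+]\le1$. Taking $f=\1\{a_T=\theta\}$ gives $\PP(a_T=\theta,\,L_T\le\lambda)\le e^\lambda\varepsilon_T$, and so $\PP(L_T\le\lambda)\le(1+e^\lambda)\varepsilon_T$. If $x>0$, it follows that $\PP(L_T\le(x-\delta)\sqrt T)\to0$ for every $\delta>0$. For every $x\ge0$ we conclude that
\begin{equation}\label{eq:all-cases}
 \EE\bigl[(x\sqrt T-L_T)_+\bigr]=o(\sqrt T).
\end{equation}

By \eqref{eq:rent}, for large $T$ there is a wage satisfying \eqref{eq:IC} with $\EE[w\mid M]\le e^{-(y-o(1))\sqrt T}$. By \eqref{eq:IC}, $\EE[w\1_C]/\wbar\ge\pi$. Choose $\rho\in(0,1]$ so that $Z:=\rho\,w\1_C/\wbar$ has mean $\pi$. Jensen's inequality and \eqref{eq:change} give
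\[
 \pi\exp\bigl\{-\EE[ZL_T]/\pi\bigr\}\le\EE[Ze^{-L_T}]=\rho\,\EE[w\1_M]/\wbar\le e^{-(y-o(1))\sqrt T}.
\]
Thus $\EE[ZL_T]\ge\pi y\sqrt T-o(\sqrt T)$. By \eqref{eq:all-cases}, we also have
\[
 \EE[ZL_T]\ge\pi x\sqrt T-o(\sqrt T),\qquad
 \EE[(1-Z)L_T]\ge(1-\pi)x\sqrt T-o(\sqrt T).
\]
These three bounds prove the lemma.
\end{proof}

\section{Proofs for Section~\ref{sec:optimal}}\label{app:optimal}

\begin{lemma}[Testing with fixed thresholds]\label{lem:test}
Suppose that, given $G_j$, the thresholds $s_{j+1},\dots,s_k$ do not depend on later recommendations. Then the maximum-likelihood guess of $\theta$ from $a_{j+1},\dots,a_k$ has conditional error probability, in each state, at most
\[
 \exp\Bigl\{-\frac12\sum_{t=j+1}^k\bigl(\sqrt{v_t}-\sqrt{u_t}\bigr)^2\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $P_+$ and $P_-$ be the conditional laws of the path in the two states. Each error probability is at most $\sum\min\{P_+,P_-\}\le\sum\sqrt{P_+P_-}$, where the sums run over paths. Whatever the value of $a_{t-1}$, summing over $a_t$ contributes the factor
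\[
 \sqrt{u_tv_t}+\sqrt{(1-u_t)(1-v_t)}\le1-\tfrac12\bigl(\sqrt{v_t}-\sqrt{u_t}\bigr)^2 .
\]
Sum backward from $t=k$ and use $1-z\le e^{-z}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:warmup}]
By sign symmetry, $p_t=\varepsilon_{t-1}<1/2$. The thresholds are therefore deterministic and positive, so $u_t+v_t<1$. Moreover,
\[
 \varepsilon_t=u_t+(1-u_t-v_t)\,\varepsilon_{t-1}.
\]
The inequality $u_t\ge e^{-\Lb}v_t$ is equivalent to $u_t\ge q(u_t+v_t)$. It gives $\varepsilon_t-q\ge(1-u_t-v_t)(\varepsilon_{t-1}-q)$. Since $\varepsilon_0>q$,
\[
 \varepsilon_t-q\ge\Pi_t(\varepsilon_0-q)>0,\qquad\text{where }\Pi_t:=\prod_{j=1}^t(1-u_j-v_j).
\]
Lemma~\ref{lem:stock}(iii) now yields $\varepsilon_t\downarrow q$ and $\Pi_t\to0$. In particular, $s_t\uparrow\Lb$ and $v_t\to0$.

The error probabilities on the two branches follow the same affine recursion as $\varepsilon_t$, so they differ by $\Pi_t$. Their weighted average is $\varepsilon_t$, so both tend to $q$. Finally, $\Pi_t\to0$ implies $\sum_tv_t=\infty$, and $u_t/v_t\to e^{-\Lb}<1$. Lemma~\ref{lem:test} gives the last claim.
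\end{proof}

At date $t$, define the \emph{right mass} and the \emph{wrong mass} of an event $B$ by
\[
 \Rm(B):=\PP(B,\,a_{t-1}=\theta),\qquad \Wm(B):=\PP(B,\,a_{t-1}\ne\theta).
\]

\begin{lemma}[Forming a pool]\label{lem:pool}
Let $U$ and $V$ be disjoint events, and let $R,W>0$ satisfy
\[
 \Rm(V)\le R\le\Rm(U),\qquad \Wm(U)\le W\le\Wm(V).
\]
There are $\gamma,\gamma'\in[0,1]$ such that admitting cases in $U$ with probability $\gamma$ and cases in $V$ with probability $\gamma'$, by an independent lottery, gives an event with right mass $R$ and wrong mass $W$.
\end{lemma}

\begin{proof}
For $\gamma'\in[0,1]$, set $\gamma=(R-\gamma'\Rm(V))/\Rm(U)\in[0,1]$. This gives right mass $R$. The wrong mass is continuous in $\gamma'$. It is at most $W$ at $\gamma'=0$ and at least $W$ at $\gamma'=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plan}]
Fix the plan and $(x,y)$, and take $T$ large. Let
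\[
 t_0:=\lfloor T^{1/4}\rfloor,\qquad t_1:=t_0+1,\qquad t_2:=\lfloor\bar\tau T\rfloor .
\]
Each lottery below uses a new coordinate of $\xi$. All rules treat the two signs symmetrically. By induction, the law of play is invariant under reversing the state and all recommendations. A reviewer who is told that an invariant event $B$ has occurred therefore has belief $p_t=\Wm(B)/\PP(B)$, whichever recommendation she inherits. All $o(1)$ terms are uniform in the date. By compactness, the strict inequalities in Definition~\ref{def:plan} hold with a uniform margin.

\medskip\noindent\emph{Step 1: the provisional verdict and the groups.}
Send no messages through date $t_0$. Let $\hat\theta$ be the most likely state given $(a_0,\dots,a_{t_0})$, with ties resolved in favor of $a_0$. By Lemma~\ref{lem:warmup}, $\delta_T:=\PP(\hat\theta\ne\theta)\to0$.

A case with $\hat\theta=a_0$ enters group $A_1$ with probability $\pi_1/\alpha_H$. All remaining cases form group $A_2$. The events $\{\hat\theta=a_0\}$ and $C$ differ with probability $\delta_T$, so Lemma~\ref{lem:warmup} gives
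\[
 \PP(A_i)\to\pi_i,\qquad \PP(A_i,\,a_{t_0}\ne\theta)\to q\pi_i .
\]

At date $t_1$, disclose $\hat\theta$ with probability $1-n(0)$ and otherwise send no message. The events $\{\hat\theta=a_{t_0}\}$ and $\{\hat\theta\ne a_{t_0}\}$ have probabilities tending to $\rb$ and $q$. Given either one, $\hat\theta$ is wrong with probability $o(1)$, so a reviewer who is shown $\hat\theta$ adopts it. A reviewer who is shown nothing reverses with probability $o(1)$. Hence
\begin{equation}\label{eq:start}
 \PP(A_i,\,a_{t_1}\ne\theta)\to q\pi_i\,n(0),\qquad m_{t_1}\to n(0)<1 .
\end{equation}

From now on, call a case \emph{flagged} at date $t$ if $a_{t-1}\ne\hat\theta$. Flagged cases have right mass at most $\delta_T$, and unflagged cases have wrong mass at most $\delta_T$.

\medskip\noindent\emph{Step 2: the pools.}
For $t_1<t\le t_2$ and $i=1,2$, define $s_{i,t}$ by $v(s_{i,t})=\nu_i(t/T)/\sqrt T$. Put $p_{i,t}:=1/(1+e^{s_{i,t}})$, so that $p_{i,t}>q$ and $p_{i,t}=q+o(1)$. We construct disjoint pools $B_1$ and $B_2$ at date $t$ with masses
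\[
 \Rm(B_i)=R_i:=z_i(t/T)(1-p_{i,t}),\qquad \Wm(B_i)=W_i:=z_i(t/T)\,p_{i,t}.
\]
The reviewer is told only whether the case lies in $B_1$, in $B_2$, or in neither. In $B_i$ she then uses the threshold $s_{i,t}$.

We show by induction that the pools exist and that, for $t_1\le t\le t_2$,
\begin{align}
 m_t&=m_{t_1}-\frac1q\sum_{j=t_1+1}^t\sum_{i=1}^2z_i(j/T)\,p_{i,j}\,\psi(s_{i,j}),\label{eq:inv-a}\\
 \PP(A_i,\,a_t\ne\theta)&\le q\pi_i\qquad(i=1,2).\label{eq:inv-b}
\end{align}
Both hold at $t_1$ by \eqref{eq:start}. By \eqref{eq:edge} and convergence of Riemann sums, the right side of \eqref{eq:inv-a} equals $n(t/T)+o(1)$. This estimate does not depend on the induction.

Suppose both statements hold at $t-1$. Let $U_i$ and $V_i$ be the unflagged and flagged parts of $A_i$ at date $t$. By \eqref{eq:plan},
\[
 \Rm(U_i)\ge\rb\pi_i-o(1)>R_i,\qquad
 \Wm(V_1\cup V_2)\ge q\,n(t/T)-o(1)>W_1+W_2 .
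\]
The numbers $R_i$ and $W_i$ are bounded away from zero, so they exceed $\delta_T$.

Call group $i$ \emph{self-sufficient} if $\Wm(V_i)\ge W_i$. At least one group is self-sufficient. For each such group, form $B_i$ from $U_i$ and $V_i$ by Lemma~\ref{lem:pool}. If the other group $i'$ is not self-sufficient, form $B_{i'}$ from $U_{i'}$ and $(V_1\cup V_2)\setminus B_i$. The latter event has wrong mass at least $\Wm(V_1\cup V_2)-W_i>W_{i'}$, so the lemma applies again.

The overall error $qm_{t-1}$ is below $q$, and the error within each pool is above $q$. The error outside the pools is therefore below $q$, and the reviewer copies there. Lemma~\ref{lem:stock}(ii) gives \eqref{eq:inv-a} at $t$.

To verify \eqref{eq:inv-b}, first let group $i$ be self-sufficient. Its pool lies inside $A_i$, and review lowers the wrong mass of that pool. The other pool meets $A_i$ at most in an independently drawn fraction of $V_i$. Review also weakly lowers the wrong mass of that fraction, because $\Rm(V_i)\le\delta_T\le\Wm(V_i)$ and $u\le v$. So the wrong mass of $A_i$ does not rise.

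If group $i$ is not self-sufficient, its wrong mass before review is below $W_i+\delta_T$. Review adds at most $O(T^{-1/2})$. The result is at most $qz_i(t/T)+o(1)<q\pi_i$. This completes the induction.

\medskip\noindent\emph{Step 3: the evidence in each group.}
Condition on $\Omega_i:=A_i\cap\{\hat\theta=\theta\}$. On this event a case is flagged exactly when its recommendation is wrong. Admission probabilities depend only on the date, the group, and the flag. Thus $X_t=\1\{a_t\ne\theta\}$, for $t_1\le t\le t_2$, is a time-inhomogeneous two-state Markov chain. Both of its switching probabilities are $O(T^{-1/2})$.

Let $\chi_t$ indicate a move from $0$ to $1$ at date $t$, and let $N:=\sum_{t=t_1+1}^{t_2}\chi_t=K_{t_2}-K_{t_1}$. A right case in $\Omega_i$ can enter only pool $B_i$. Such cases supply all but at most $\delta_T$ of that pool's right mass. Using \eqref{eq:edge} and $\rb e^{-\Lb}=q$, we obtain
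\[
 \EE[N\mid\Omega_i]
 =\frac1{\PP(\Omega_i)}\sum_{t=t_1+1}^{t_2}\bigl(\rb z_i(t/T)+o(1)\bigr)u(s_{i,t})
 =\Bigl(\frac{q\lambda_i}{I}+o(1)\Bigr)\sqrt T .
\]

The two switching probabilities sum to less than one. Hence the chain is weakly less likely to be at $0$ at any later date if it starts from $1$ than if it starts from $0$. Since $\chi_t=1$ forces $X_t=1$, the Markov property gives
\[
 \PP(\chi_{t'}=1\mid\chi_t=1,\Omega_i)\le\PP(\chi_{t'}=1\mid\Omega_i)\qquad(t'>t).
\]
The covariances are therefore nonpositive, and $\operatorname{Var}(N\mid\Omega_i)\le\EE[N\mid\Omega_i]$. By Chebyshev's inequality, $N/\sqrt T\to q\lambda_i/I$ in probability given $\Omega_i$. Lemma~\ref{lem:evidence} and \eqref{eq:increments} give $\EE|L_{t_2}-IN/q|=o(\sqrt T)$. Since $\delta_T\to0$,
\begin{equation}\label{eq:LLN}
 L_{t_2}/\sqrt T\to\lambda_i\quad\text{in probability given }A_i .
\end{equation}

\medskip\noindent\emph{Step 4: the contract.}
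Let $E$ be the event that the case lies in $A_1$ and that $G_{t_2}$ gives log odds at least $y\sqrt T$ to $\theta=a_0$. These log odds equal $L_{t_2}$ on $C$ and $-L_{t_2}$ on $M$. We have $\PP(A_1\cap M)\le\delta_T$ and $y<\lambda_1$, so \eqref{eq:LLN} gives $\PP(E\cap C)\to\pi_1$. By \eqref{eq:change}, $\PP(E\cap M)\le e^{-y\sqrt T}$. Hence
\[
 \PP(E\mid C)-\PP(E\mid M)\to\frac{\pi_1}{\alpha_H}>\frac{\kappa}{\Del\wbar}.
\]
For large $T$, the bonus on $E$ that makes \eqref{eq:IC} bind is below the cap. By \eqref{eq:rent},
\[
 \Gamma_T\le\frac{\wbar}{1-\alpha_H}\,e^{-y\sqrt T}.
\]

\medskip\noindent\emph{Step 5: inconclusive cases and the decision.}
Let $Q:=\{|L_{t_2}|<x\sqrt T\}$. This event is determined by play and lotteries through $t_2$, and it is invariant under reversing signs. By \eqref{eq:LLN}, $\PP(Q)\to0$. Choose first $\nu>0$ and then $z>0$ so that
\begin{equation}\label{eq:retest}
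 \tfrac12(1-\bar\tau)\bigl(1-e^{-\Lb/2}\bigr)^2\nu>x,
 \qquad
 z+\frac{z\nu^2}{2\hb}<n(\bar\tau).
\end{equation}
Define $s$ by $v(s)=\nu/\sqrt T$, and put $p:=1/(1+e^s)$.

At each date $t_2<t<T$, form one pool that contains all of $Q$ and has right mass $z(1-p)$ and wrong mass $zp$. Tell the reviewer only whether the case is in the pool. To form it, apply Lemma~\ref{lem:pool} to the unflagged and flagged cases outside $Q$, with targets $z(1-p)-\Rm(Q)$ and $zp-\Wm(Q)$.

This is feasible by induction. As in Step 2, reviewers outside the pool copy. The stock therefore stays below $1$ and above $n(\bar\tau)-z\nu^2/(2\hb)-o(1)$. By \eqref{eq:retest}, flagged cases outside $Q$ have wrong mass above $zp$. Unflagged cases outside $Q$ have right mass at least $\rb-o(1)>z(1-p)$. Both targets are bounded away from zero and so exceed $\delta_T$.

Now guess the state from $G_{T-1}$ as follows. Outside $Q$, choose the state favored by $G_{t_2}$. The probability of being outside $Q$ and guessing wrongly is $\PP(L_{t_2}\le-x\sqrt T)\le e^{-x\sqrt T}$. On $Q$, all reviewers from $t_2+1$ to $T-1$ use the threshold $s$. By \eqref{eq:edge} and \eqref{eq:retest}, the test of Lemma~\ref{lem:test} errs with probability at most $e^{-x\sqrt T}$ for large $T$.

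Finally, show reviewer $T$ the whole archive. She does at least as well as this guess, so $\varepsilon_T\le2e^{-x\sqrt T}$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

For $\beta\in[0,1]$, put
\[
 \sigma_\beta:=\sqrt{\Psi_\beta(1)}=\sqrt{\pi(2-\pi)+\beta^2(1-\pi)^2},\qquad
 x_\beta:=\frac{\beta(1-\pi)\Lambda}{\sigma_\beta},\qquad
 y_\beta:=\frac{(2-\pi)\Lambda}{\sigma_\beta}.
\]
As $\beta$ rises from $0$ to $1$, $x_\beta$ rises continuously from $0$ to $(1-\pi)\Lambda$. Substitution shows that
\[
 y_\beta=Y(x_\beta),\qquad
 \frac{(2-\pi)x_\beta}{(1-\pi)y_\beta}=\beta,\qquad
 \pi y_\beta+\beta(1-\pi)x_\beta=\Lambda\sigma_\beta .
\]
On the linear part of \eqref{eq:Y}, the ratio $(2-\pi)x/[(1-\pi)Y(x)]$ is at least one, and $\sigma_1=1$. Thus, for every $x\in[0,\Lambda]$,
\begin{equation}\label{eq:tangent}
 \pi Y(x)+\beta(1-\pi)x=\Lambda\sigma_\beta
 \qquad\text{at}\quad
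 \beta=\min\Bigl\{1,\frac{(2-\pi)x}{(1-\pi)Y(x)}\Bigr\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
\emph{Necessity.}
Let $t_0=\lfloor T^{1/4}\rfloor$. In every open architecture, $|L_{t_0}|=O(T^{1/4})$ by \eqref{eq:increments}, and $m_{t_0}\le1+o(1)$ by Lemma~\ref{lem:stock}(iii). Proposition~\ref{prop:bound} with $j=t_0$ and $k=T$ gives
\begin{equation}\label{eq:total}
 \EE[\phi L_T]\le(\Lambda\sigma_\beta+o(1))\sqrt T .
\end{equation}
By Lemma~\ref{lem:required}, every attained pair satisfies
\[
 \pi\max\{x,y\}+\beta(1-\pi)x\le\Lambda\sigma_\beta\qquad\text{for all }\beta\in[0,1].
\]
Taking $\beta=1$ gives $x\le\Lambda$. Taking $\beta$ as in \eqref{eq:tangent} then gives $y\le Y(x)$.

\emph{Sufficiency.}
Fix $\beta\in[0,1]$. Consider $n=n_\beta$ and the functions \eqref{eq:optimal-plan}, which are continuous on $[0,1)$. They satisfy $z_1\le\pi$, $z_2\le1-\pi$, and $z_1+z_2=n$. We have $n(0)=1$, and differentiating \eqref{eq:nbeta} gives
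\[
 -n'=\frac{\sigma_\beta^2}{2\Phi_\beta(n)}=\frac{z_1\nu_1^2+z_2\nu_2^2}{2\hb}.
\]
Changing variables from $\tau$ to $n$, we obtain
\begin{align*}
 \frac I\pi\int_0^1z_1\nu_1\,d\tau&=\frac{2\Lambda}{\pi\sigma_\beta}\int_0^1\min\{n,\pi\}\,dn=y_\beta,\\
 \frac I{1-\pi}\int_0^1z_2\nu_2\,d\tau&=\frac{2\beta\Lambda}{(1-\pi)\sigma_\beta}\int_0^1(n-\pi)_+\,dn=x_\beta .
\end{align*}
These values trace the arc.

For the segment, take $\beta=1$, so that $\nu_1=\nu_2=\sqrt{\hb}/n$. For $\omega\in[0,1]$, use instead
\[
 z_1=\omega\min\{n,\pi\}+(1-\omega)\pi n,\qquad z_2=n-z_1 .
\]
The same constraints hold, and the two normalized integrals are affine in $\omega$. They equal $\Lambda$ and $\Lambda$ at $\omega=0$, and $(2-\pi)\Lambda$ and $(1-\pi)\Lambda$ at $\omega=1$. So for every $x\in[0,\Lambda]$ we have functions whose normalized integrals are $Y(x)$ and $x$, with $Y(x)\ge x$.

To turn them into a plan, restrict them to $[0,\bar\tau]$ with $\bar\tau<1$, where they are bounded. For small $\eta>0$, set
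\[
 \tilde z_i=(1-2\eta)z_i+\eta^2,\qquad \tilde\nu_i=\nu_i+\eta^2,\qquad
 \tilde n(0)=1-\eta,\qquad \pi_1=\pi+\eta^2 .
\]
The resulting stock is $\tilde n=\eta+(1-2\eta)n-O(\eta^2)$, while $\tilde z_1+\tilde z_2=(1-2\eta)n+2\eta^2$. All inequalities in Definition~\ref{def:plan} hold for small $\eta$. As first $\eta\to0$ and then $\bar\tau\to1$, the yields tend to $Y(x)$ and $x$.

By Proposition~\ref{prop:plan}, there are attainable pairs $(x^k,y^k)\to(x,Y(x))$. Choose increasing horizons $T_k$ such that, from $T_k$ on, the $k$th sequence of architectures has
\[
 -\log\varepsilon_T\ge(x^k-1/k)\sqrt T,\qquad -\log\Gamma_T\ge(y^k-1/k)\sqrt T .
\]
Using the $k$th sequence for $T_k\le T<T_{k+1}$ attains $(x,Y(x))$, and hence $(x,y)$ for every $y\le Y(x)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The points $(\Lambda,\Lambda)$ and $(0,Y(0))$ give the upper bounds on the two infima. The necessity argument applies unchanged along any subsequence of horizons, which gives the lower bound in \eqref{eq:best-cost}. For the lower bound in \eqref{eq:best-error}, combine \eqref{eq:all-cases} along a subsequence with \eqref{eq:total} at $\beta=1$, where $\phi=1$. This step does not use a contract.

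For a record $G$, the branch decomposition gives
\[
 1-D(G)/\Del=\inf_B\,\bigl[\PP(B^c\mid C)+\PP(B\mid M)\bigr],
\]
where $B$ ranges over events determined by $G$. Guessing $a_0$ on $B$ and $-a_0$ elsewhere has error $\alpha_H\PP(B^c\mid C)+(1-\alpha_H)\PP(B\mid M)$. An additional reviewer who sees $G_T$ does at least as well as any such guess. The choice $B=\{a_T=a_0\}$ gives the guess $a_T$. Therefore, in every open architecture,
\[
 \inf\varepsilon_{T+1}\le1-\frac{D(G_T)}{\Del}\le1-\frac{D(a_0,a_T)}{\Del}\le\frac{\varepsilon_T}{1-\alpha_H}.
\]
Taking infima and using \eqref{eq:best-error} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Fix $\tau\in(0,1)$ and pass to any subsequence along which $m_{\lfloor\tau T\rfloor}$ converges, say to $m$. By Lemma~\ref{lem:stock}(iii), $m\in[0,1]$. Apply Proposition~\ref{prop:bound} from $\lfloor T^{1/4}\rfloor$ to $\lfloor\tau T\rfloor$, and again from $\lfloor\tau T\rfloor$ to $T$. With Lemma~\ref{lem:required}, this gives, for every $\beta\in[0,1]$,
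\begin{equation}\label{eq:split}
 \pi y+\beta(1-\pi)x\le\Lambda\Bigl(\sqrt{\tau\,[\Psi_\beta(1)-\Psi_\beta(m)]}+\sqrt{(1-\tau)\,\Psi_\beta(m)}\Bigr).
\end{equation}

In part (i), the left side equals $\Lambda\sqrt{\Psi_\beta(1)}$ by \eqref{eq:tangent}. By the Cauchy--Schwarz inequality, the right side is at most this value, with equality only if $\Psi_\beta(m)=(1-\tau)\Psi_\beta(1)$. Hence every subsequential limit equals $n_\beta(\tau)$, and $\varepsilon_{\lfloor\tau T\rfloor}\to q\,n_\beta(\tau)$.

In part (ii), $m=0$. At $\beta=1$, \eqref{eq:split} reads $\pi y+(1-\pi)x\le\Lambda\sqrt\tau$. Letting $\tau\downarrow0$ gives $x=y=0$.
\end{proof}

\end{document}
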